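\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{booktabs,cite,hyperref,cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}

\begin{document}

\title{Nested Principal Component Analysis in Symmetric Spaces}
\author{Claude}
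\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) has two properties that rarely survive on a curved space: its optimal subspaces are nested, and they solve an eigenequation. Tabaghi \emph{et al.} gave costs with both properties in constant curvature. We construct such costs on every symmetric space that comes from a positive Jordan triple system. These spaces include positive definite matrices with the affine-invariant metric, Siegel spaces, Grassmannians and their duals, and rotation groups. Our main theorem is the converse. Take any Riemannian symmetric space, any families of totally geodesic submanifolds, and any smooth, invariant, nondegenerate losses. Unless every subspace keeps or drops a whole Riemannian factor, nested optimality forces the space, the subspaces, and the losses to come from our construction. For example, $D\times D$ positive definite matrices have an essentially unique nested PCA, whereas those of unit determinant have one only for $D=2$ and $D=4$. We also classify nested costs for data of any kind with a compact connected symmetry group. In both settings, apart from trivial cases, nested optimality implies the eigenequation.
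\end{abstract}

\begin{IEEEkeywords}
principal component analysis, symmetric spaces, positive definite matrices, Jordan triple systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{rincipal} component analysis (PCA) solves many optimization problems at once. The best point, line, and plane for a data set are defined separately. Yet each lies in the next, and one eigendecomposition finds them all~\cite{jolliffe}. This is why we can speak of a first and a second component, and choose the target dimension after the computation.

Methods for manifold-valued data usually give up part of this. Tangent-space PCA solves a linearized problem~\cite{fletcher}. Exact least-squares fits are not nested, since the best geodesic can miss the mean~\cite{huckemann}. Other methods impose nestedness, by fitting one dimension at a time~\cite{jung,yang} or by optimizing over whole flags~\cite{pennec,szwagier}. Their subspaces need not be individually optimal.

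Tabaghi \emph{et al.}~\cite{tabaghi} call a cost \emph{proper} if its separately optimized subspaces, starting from a centroid, are nested. They give proper costs in spherical and hyperbolic spaces, minimize them by eigenequations, and caution that the approach may not extend to other manifolds. Marsland \emph{et al.}~\cite{marsland} earlier obtained nested solutions on spheres and real Grassmannians. For general symmetric spaces they note that optimal subspaces need not be nested, and they use a recursive construction instead. Recent work unifies the constant-curvature cases~\cite{kume}. This leaves two questions. Which spaces have a proper cost, if we are free to choose both the loss and the family of subspaces? And must a proper cost lead to an eigenequation?

We answer both for \emph{Riemannian symmetric spaces}, the usual homes of covariance matrices, subspaces, and rotations. We first rewrite the space form cost (\Cref{sec:revisited}) and define proper costs without tying the loss to the distance (\Cref{sec:framework}). We then construct a closed-form nested PCA on a large class that we call Jordan spaces (\Cref{sec:jordan}). On positive definite matrices, it amounts to diagonalizing the arithmetic and harmonic means together (\Cref{sec:spd}). Our main result, \Cref{thm:classification}, shows that \emph{there are no other nontrivial proper costs}. \Cref{thm:compact} replaces the manifold by an arbitrary set with a compact symmetry group, and shows that nestedness again forces an eigenequation (\Cref{sec:classification}). All proofs are deferred to the Appendix.

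\subsection{Preliminaries and Notations}
A connected Riemannian manifold $\M$ is \emph{symmetric} if each point $p$ has an isometry $s_p$ that reverses the geodesics through $p$~\cite{helgason}. The products $s_ps_q$ generate a connected Lie group $G$, the transvection group, which is transitive on $\M$. A base point $o$ splits its Lie algebra as $\fg=\fk\oplus\fp$. Here $\fk=[\fp,\fp]$ fixes $o$, we identify $\fp$ with $T_o\M$, and $\exp_o(Z)=e^Zo$. Brackets always denote Lie brackets. The space is \emph{irreducible} if $\fk$ acts irreducibly on $\fp$. An \emph{affine diffeomorphism} is one that preserves parameterized geodesics. The product $[[X,Y],Z]$ on $\fp$ determines the universal cover of $\M$ up to such a map.

The formula $(Zf)(x)=\frac{d}{dt}f(e^{-tZ}x)|_{t=0}$ defines a representation of $\fg$ on smooth functions. A function is \emph{even} if $f\circ s_o=f$ and \emph{odd} if $f\circ s_o=-f$. Elements of $\fp$ exchange the two kinds. A \emph{data set} $\mathcal{X}$ consists of finitely many points $x_1,\ldots,x_N$ with positive weights, and $\EN[\cdot]$ is the weighted average.

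\section{Space Form PCA --- Revisited}\label{sec:revisited}
Let $\M$ have constant curvature $1$ or $-1$, and let $\sn$ be $\sin$ or $\sinh$ accordingly. For $S=\exp_p(H)$, the loss of~\cite{tabaghi} is $\sn^2 d(x,S)$. Write $x=\exp_p(Z)$ and let $A$ be the orthogonal projector onto $H^\perp$. Then
\begin{equation}\label{eq:spaceform}
\sn^2 d(x,S)=\langle A\sn Z,\sn Z\rangle,\quad \sn Z=\frac{\sn\|Z\|}{\|Z\|}Z .
\end{equation}
The left side suggests searching other manifolds for a good function of the distance. The right side suggests a different route. The vector $Z$ is a $1\times D$ matrix, and $\|Z\|$ is its only singular value. When tangent vectors are larger matrices, we can apply $\sn$ to \emph{each singular value}. We will show that this is the only way to obtain a proper cost. Note that the spherical loss does not distinguish $x$ from $-x$, so we regard it as a loss on projective space.

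\section{PCA in Symmetric Spaces}\label{sec:framework}
\subsection{Affine Subspaces}
\begin{definition}
An \emph{affine subspace} of $\M$ is a closed, connected, embedded, totally geodesic submanifold $S$. Move $S$ by $G$ so that $o\in S$. We call $S$ \emph{essential} if $T_oS$ contains no nonzero $\fk$-invariant subspace of $\fp$ and lies in no proper one.
\end{definition}
We have $S=\exp_p(T_pS)$ for every $p\in S$. The $\fk$-invariant subspaces are the tangent spaces of local Riemannian factors, so an essential subspace neither keeps nor drops a whole factor. In an irreducible space, every $S$ with $0<\dim S<\dim\M$ is essential.

\begin{example}
Inessential subspaces can be nested for a trivial reason. On $\M'\times\M''$, fit points with any loss of the form $\ell'+\ell''$, and fit slices $\M'\times\{p\}$ with $\ell''$. The best slice contains the best point. Every subspace of a Euclidean space is inessential; for linear subspaces, see \Cref{cor:linear}.
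\end{example}

\subsection{Proper Cost for Symmetric Spaces}
\begin{definition}\label{def:level}
A \emph{level} is a nonempty family $\mathcal{Y}$ of affine subspaces of equal dimension, with a loss $\ell(x,S)$ for $x\in\M$ and $S\in\mathcal{Y}$, that has the following properties.
\begin{enumerate}
\item \emph{Invariance.} $s_pS\in\mathcal{Y}$ and $\ell(s_px,s_pS)=\ell(x,S)$ for all $p$.
\item \emph{Nondegeneracy.} $\ell(\cdot,S)$ is smooth and vanishes on $S$, and $\ell(x,S)\ge c_S\min\{1,d(x,S)^2\}$ with $c_S>0$.
\item \emph{Closedness.} The set $\{\ell(\cdot,S):o\in S\in\mathcal{Y}\}$ is compact under $C^1$ convergence on compact sets.
\end{enumerate}
We let $\mathrm{cost}(S|\mathcal{X})=\EN[\ell(x_n,S)]$.
\end{definition}
Closedness is automatic when $\mathcal{Y}$ is a single $G$-orbit. The loss need not be a function of $d(x,S)$, it may be bounded, and different levels may use unrelated losses.

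\begin{definition}
Let $\mathcal{Y}_0,\ldots,\mathcal{Y}_r$ be levels of increasing dimension, where $\mathcal{Y}_0$ consists of the points of $\M$. Their cost is \emph{proper} if every data set has minimizers $S_j\in\mathcal{Y}_j$ with $S_0\subseteq S_1\subseteq\cdots\subseteq S_r$. A minimizer in $\mathcal{Y}_0$ is a \emph{centroid}.
\end{definition}

\section{Jordan PCA}\label{sec:jordan}
\begin{table*}[t]
\centering
\caption{The Jordan spaces~\cite{kobayashi,loos71,hilgert}, with some low-dimensional repetitions. $\mathbb{F}$ denotes the reals, complex numbers, or quaternions, and $\mathbb{H}^p$ is hyperbolic space. Parameters are such that $\fl$ is simple.}\label{tab:jordan}
\begin{tabular}{lll}
\toprule
$\fl$ & Compact ($\epsilon=-1$) & Noncompact ($\epsilon=1$)\\
\midrule
$\mathfrak{sl}(p+q,\mathbb{F})$ & Grassmannian of $p$-planes in $\mathbb{F}^{p+q}$ & $U(p,q;\mathbb{F})/U(p;\mathbb{F})U(q;\mathbb{F})$\\
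$\mathfrak{sp}(D,\R)$, $\mathfrak{su}(D,D)$, $\mathfrak{so}^*(4D)$ & $U(D)/O(D)$, $U(D)$, $U(2D)/Sp(D)$ & positive definite $D\times D$ matrices over $\mathbb{F}$\\
$\mathfrak{so}(D,D)$, $\mathfrak{sp}(D,D)$ & $SO(D)$, $Sp(D)$ & $SO(D,\mathbb{C})/SO(D)$, $Sp(D,\mathbb{C})/Sp(D)$\\
$\mathfrak{sp}(D,\mathbb{C})$, $\mathfrak{so}(2D,\mathbb{C})$ & $Sp(D)/U(D)$, $SO(2D)/U(D)$ & Siegel space $Sp(D,\R)/U(D)$, $SO^*(2D)/U(D)$\\
$\mathfrak{so}(p+1,q+1)$ & $(\mathbb{S}^p\times\mathbb{S}^q)/\pm1$ & $\mathbb{H}^p\times\mathbb{H}^q$\\
$\mathfrak{so}(D+2,\mathbb{C})$ & oriented planes in $\R^{D+2}$ & $SO_0(2,D)/SO(2)SO(D)$\\
$\fe_{6(6)}$, $\fe_{6(-26)}$, $\fe_6(\mathbb{C})$ & compact duals of the spaces at right & spaces of $Sp(2,2)$, $F_{4(-20)}$, $E_{6(-14)}$\\
$\fe_{7(7)}$, $\fe_{7(-25)}$, $\fe_7(\mathbb{C})$ & compact duals of the spaces at right & spaces of $SU^*(8)$, $\R\times E_{6(-26)}$, $E_{7(-25)}$\\
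\bottomrule
\end{tabular}
\end{table*}

Let $\fl$ be a simple Lie algebra of real matrices that is closed under transposition. Let $h\in\fl$ be a symmetric matrix such that $\ad h$ has eigenvalues $-1,0,1$, with eigenspaces $\fl_{-1},\fl_0,\fl_1$. Write $\fk$ and $\fe$ for the skew and symmetric parts of $\fl_0$. Fix $\epsilon=\pm1$. For $Z\in\fl_1$, put $\hat Z=Z+\epsilon Z^\top$ and $\check Z=Z-\epsilon Z^\top$.

\begin{definition}
Let $G$ be the connected matrix group with Lie algebra $\fk\oplus\{\hat Z:Z\in\fl_1\}$, acting on $\fl$ by $g\cdot x=gxg^{-1}$. The orbit $\M=G\cdot h$ is a \emph{Jordan space}.
\end{definition}
This is a symmetric space, and $G$ acts as its transvection group. We have $T_h\M=\fl_1$, $\langle X,Y\rangle=\tr XY^\top$, and $\exp_h(Z)=e^{\hat Z}\cdot h$. The symmetry $s_h$ is the automorphism equal to $(-1)^i$ on $\fl_i$, and the stabilizer $G_h$ is a compact group of orthogonal matrices. For $\epsilon=-1$, the space is compact and is classically called a symmetric R-space; we set $\sn=\sin$. For $\epsilon=1$, it is the noncompact dual and $G_h$ is generated by $\fk$; we set $\sn=\sinh$. \Cref{tab:jordan} gives the complete list.

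\subsection{Singular values and eigenvalues}
A \emph{Jordan triple system} is a finite-dimensional real vector space with a trilinear product $L(X,Y)Z$ that is symmetric in $X,Z$ and satisfies
\begin{equation}\label{eq:jordan}
[B,L(X,Y)]=L(BX,Y)-L(X,B^*Y)
\end{equation}
for all $B=L(U,V)$, where $B^*=L(V,U)$. It is \emph{positive} if $\tr L(X,Y)$ is an inner product. We use three classical facts. For the first two, see~\cite{loos71,loos77,satake}; for the third, see~\cite{kostant}.
\begin{enumerate}
\item[(F1)] The simple positive systems are exactly the spaces $\fl_1$ with $L(X,Y)Z=\frac12[[X,Y^\top],Z]$. The algebra $\fl_0$ acts faithfully and irreducibly on $\fl_1$. The self-adjoint maps $B=B^*$ that satisfy \eqref{eq:jordan} are the maps $A_bZ=[b,Z]$ with $b\in\fe$.
\item[(F2)] Every $Z\in\fl_1$ has a singular value decomposition $Z=\sum_it_ie_i$, where $L(e_i,e_i)e_i=e_i$ and $[e_i,e_j^\top]=0$ for $i\ne j$. We put $\sn Z=\sum_i\sn(t_i)e_i$.
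\item[(F3)] Take any real matrix Lie algebra closed under transposition. Let $\fa$ be a maximal commuting subspace of its symmetric part, $\fa_+$ a closed Weyl chamber, and $\mathcal{U}$ the group generated by its skew part. Every symmetric element is $\mathcal{U}$-conjugate into $\fa_+$, and $\tr(\Lambda\,u\cdot b)\le\tr(\Lambda b)$ for all $\Lambda,b\in\fa_+$ and $u\in\mathcal{U}$.
\end{enumerate}
We also need the Peirce identity, including its degenerate case.
\begin{claim}\label{cl:peirce}
In any Jordan triple system, if $L(e,e)e=\lambda e$, then the eigenvalues of $L(e,e)$ lie in $\{0,\lambda/2,\lambda\}$.
\end{claim}
For $\fl$, we choose $\fa_+$ to contain $h$. The \emph{rank} of $\fl$ is $\dim\fa$. Exactly one simple root, $\alpha_0$, is nonzero on $h$, and we call the others $\alpha_1,\alpha_2,\ldots$. The dual basis $\omega_0=h,\omega_1,\ldots$ generates $\fa_+$.

\subsection{Jordan affine subspaces and their losses}
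For $b\in\fa_+$ and $y\in G\cdot b$, we define
\begin{equation}\label{eq:loss}
\ell_y(x)=\epsilon\,(\tr xy-\tr hb),\quad S_y=\{x\in\M:\ell_y(x)=0\}.
\end{equation}
Up to a constant, this loss is linear in $x$. It also extends \eqref{eq:spaceform}.
\begin{proposition}\label{prop:sine}
If $Z=\sum_it_ie_i$ and $x=\exp_h(Z)$, then
\begin{equation}\label{eq:exp}
x=h+\epsilon\sum_i\sn^2(t_i)[e_i,e_i^\top]-\frac12\sum_i\sn(2t_i)\check e_i .
\end{equation}
For every $b\in\fe$, we have $\langle A_be_i,e_j\rangle=0$ when $i\neq j$, and
\begin{equation}\label{eq:sine}
\epsilon\tr\big((x-h)b\big)=\langle A_b\sn Z,\sn Z\rangle .
\end{equation}
\end{proposition}
\begin{proposition}\label{prop:subspace}
Let $b\in\fa_+$ and $y\in G\cdot b$. Then $S_y$ is an affine subspace, $S_b=\exp_h(\ker A_b)$, and $\ell_y(x)\ge c\,d(x,S_y)^2$ with $c=c(b)>0$. For each $p\in S_y$, some $g\in G$ maps $(h,b)$ to $(p,y)$.
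\end{proposition}
\begin{proposition}\label{prop:levels}
For each $j$, the subspaces $S_y$ with $y\in G\cdot\omega_j$, with losses $\ell(x,S_y)=\ell_y(x)$, form a level. If $\alpha_0,\alpha_1,\ldots,\alpha_r$ is a path in the Dynkin diagram, then
\[
\{h\}=S_{\omega_0}\subsetneq S_{\omega_1}\subsetneq\cdots\subsetneq S_{\omega_r}\subsetneq\M .
\]
\end{proposition}

\subsection{Minimum distortion Jordan subspaces}
\subsubsection{Review of existing work}
The closed-form solutions of~\cite{tabaghi,marsland} and the flag mean of Draper \emph{et al.}~\cite{draper} all belong to the real case of the first row of \Cref{tab:jordan}. On the algebraic side, the inequality behind the compact case below is (F3). The noncompact diagonalization and its inequality are versions of convexity theorems for causal symmetric spaces~\cite{hilgert}. We include a short proof, because its key identity also drives the converse.

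\subsubsection{A proper cost function for Jordan PCA}
\begin{theorem}\label{thm:jordan}
Let $\mathcal{X}$ be a data set in a Jordan space and $m=\EN[x_n]$. The eigenequation
\begin{equation}\label{eq:eigen}
mg=g\Lambda,\qquad g\in G,\ \Lambda\in\fa,
\end{equation}
has a solution ordered as follows: $\Lambda\in\fa_+$ if $\epsilon=-1$, and $\alpha_j(\Lambda)\le0$ for all $j\ge1$ if $\epsilon=1$. For any such solution and every $b\in\fa_+$, the point $y=g\cdot b$ minimizes $\EN[\ell_y(x_n)]$ over $G\cdot b$, with value $\epsilon\tr((\Lambda-h)b)$. Hence the levels along any path in \Cref{prop:levels} have a proper cost.
\end{theorem}
\begin{example}
Let $\fl=\mathfrak{sl}(D+1,\R)$ and $J=\diag(-1,I_D)$. A point $v$ on the hyperboloid corresponds to $-vv^\top J$, up to a fixed multiple of the identity. Then \eqref{eq:eigen} is the Lorentzian eigenequation of~\cite{tabaghi}, and the diagonalizability assumed there always holds.
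\end{example}
\begin{example}
On $SO(D)$, equation \eqref{eq:eigen} is the signed singular value decomposition of the average rotation matrix, and the subspaces are translates of $SO(2)\subset SO(3)\subset\cdots$. On a Siegel space, viewed as positive definite symplectic matrices, it is Williamson's normal form of the average, and the subspaces are smaller Siegel spaces.
\end{example}

\section{Positive Definite PCA}\label{sec:spd}
Let $\mathbb{P}^D$ be the real positive definite $D\times D$ matrices with $d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F$. Up to scale, the map $x\mapsto\frac12\left(\begin{smallmatrix}0&x\\x^{-1}&0\end{smallmatrix}\right)$ identifies it with the noncompact Jordan space of $\mathfrak{sp}(D,\R)$. We treat this case using only linear algebra.

\subsection{Positive definite affine subspaces}
Let $0\le K<D$, and let $U,W\in\R^{D\times(D-K)}$ satisfy $U^\top W=I$. We define $S_{U,W}=\{x\in\mathbb{P}^D:xU=W\}$ and
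\begin{equation}\label{eq:spdloss}
\ell(x,S_{U,W})=\|x^{1/2}U-x^{-1/2}W\|_F^2 .
\end{equation}
\begin{proposition}\label{prop:spd}
For each $K$, these sets and losses form a level. Each $S=S_{U,W}$ is isometric to $\mathbb{P}^K$, and
\[
\tfrac12d(x,S)^2\le\ell(x,S)\le2\cosh d(x,S)-2 .
\]
\end{proposition}

\subsection{Minimum distortion positive definite subspaces}
\subsubsection{Review of existing work}
Geometry-aware reductions from $\mathbb{P}^D$ to $\mathbb{P}^K$ are usually computed by iterative nonconvex optimization for each $K$~\cite{harandi,horev}. The sets $S_{U,W}$ correspond to the covariance reducing models of Cook and Forzani, who fit them by maximum likelihood~\cite{cook}. For $K=0$, the loss is a multiple of the symmetrized Kullback--Leibler divergence, whose centroid was found by Wang and Vemuri~\cite{wang}. The simultaneous diagonalization below is the balancing transformation of control theory~\cite{moore}.

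\subsubsection{A proper cost function for positive definite PCA}
\begin{theorem}\label{thm:spd}
Let $C=\EN[x_n]$ and $C'=\EN[x_n^{-1}]$. Write $C^{1/2}C'C^{1/2}=O\Lambda^2O^\top$, with $O$ orthogonal and $\Lambda$ diagonal with entries $\lambda_1\ge\cdots\ge\lambda_D>0$. Put $V=C^{-1/2}O\Lambda^{1/2}$. For every $K$, the subspace
\[
S_K^*=\{x:V^\top xV=\diag(z,I_{D-K})\text{ for some }z\in\mathbb{P}^K\}
\]
is optimal in its level, with cost $2\sum_{k>K}(\lambda_k-1)$. In particular, the cost is proper.
\end{theorem}
All levels together take $O(ND^3)$ operations. The leading $K\times K$ block of $V^\top x_nV$ is the low-dimensional feature of $x_n$.
\begin{corollary}\label{cor:ls}
For every $S$ in the level of $S^*_K$, we have $\EN[d(x_n,S_K^*)^2]\le4\,\EN[\cosh d(x_n,S)-1]$.
\end{corollary}
Suppose the best geodesic least-squares fit in the level has residuals at most $1$. Then $S_K^*$ is within a factor $2.18$ of it, regardless of $D$, $K$, and the spread of the data along the subspace.

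\section{Classification of Proper Costs}\label{sec:classification}
\subsection{Symmetric spaces}
\subsubsection{Review of existing work}
Ferus associated Jordan triple systems with extrinsically symmetric submanifolds of Euclidean space~\cite{ferus}; see also~\cite{backes}. Bertram studied when a curvature tensor comes from a Jordan product~\cite{bertram}. Our passage from a triple product to a Jordan space follows their ideas. We also use Harrison's observation that the center of a nondegenerate cubic form is commutative~\cite{harrison}. The new point is that the whole structure follows from nested optimality. No embedding is given, and the losses are not assumed to span a finite-dimensional space.

\subsubsection{All proper cost functions}
\begin{theorem}\label{thm:classification}
Let $\M$ be a Riemannian symmetric space with a proper cost in which at least one subspace is essential. Then there is an affine diffeomorphism from $\M$ onto a product $\M_1\times\cdots\times\M_s$ of Jordan spaces whose algebras $\fl$ have rank at least two. Under this map, every subspace of every level, and its loss, take the form
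\[
S=S_{y_1}\times\cdots\times S_{y_s},\qquad \ell(x,S)=\sum_{i=1}^s\ell_{y_i}(x^{(i)}),
\]
with $S_{y_i}$ and $\ell_{y_i}$ as in \eqref{eq:loss}.
\end{theorem}
Thus, on each $G$-orbit of subspaces, the cost is minimized by solving \eqref{eq:eigen} in each factor. The proof uses only that an optimal subspace contains a centroid. This makes the derivatives of every loss linear combinations of the derivatives of the centroid loss. The third derivatives of the centroid loss are then combinations of its first derivatives, and the coefficients yield the Jordan product.

\begin{corollary}\label{cor:list}
Let $\M$ be irreducible and of noncompact type. It has a proper cost with a level of dimension strictly between $0$ and $\dim\M$ if and only if it is none of the following:
\begin{enumerate}
\item the positive definite $D\times D$ matrices of unit determinant over the reals, complex numbers, or quaternions, with $D=3$ or $D\ge5$;
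\item the fourteen exceptional spaces other than those of $F_{4(-20)}$, $E_{6(-14)}$, and $E_{7(-25)}$.
\end{enumerate}
\end{corollary}
\begin{corollary}\label{cor:unique}
Take any proper cost on $\mathbb{P}^D$ with an essential subspace. After an affine diffeomorphism of $\mathbb{P}^D$, each of its subspaces other than $\mathbb{P}^D$ is some $S_{U,W}$, and the loss of that subspace is a positive multiple of \eqref{eq:spdloss}.
\end{corollary}

\subsection{Arbitrary data with compact symmetry}
Now let $G$ be any compact connected Lie group acting on a set $\Omega$. We describe a model by its loss $a:\Omega\to\R$, and assume only that $g\mapsto a(gx)$ is continuous for each $x$. Moving the model by $g$ gives $(ga)(x)=a(g^{-1}x)$. Let $a_0,\ldots,a_r$ describe a chain of models in a standard position.
\begin{definition}
The chain is \emph{proper} if, for every data set, a single $g\in G$ minimizes $\EN[(ga_j)(x_n)]$ for all $j$. It \emph{splits} if $a_j=a_j'+a_j''$ for two chains, neither fixed by $G$, such that:
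\begin{enumerate}
\item every $g$ that fixes $a_j$ also fixes $a_j'$ and $a_j''$;
\item for all $g',g''\in G$, some $g$ satisfies $ga_j'=g'a_j'$ and $ga_j''=g''a_j''$ for all $j$.
\end{enumerate}
\end{definition}
A chain that splits consists of two independent problems. It is proper exactly when both parts are.

\subsubsection{Review of existing work}
Szwagier and Pennec document the failure of nestedness for robust subspace recovery and other subspace methods~\cite{szwagier}. Gichev characterizes the representations in which the convex hulls of \emph{all} orbits are closed under Minkowski addition~\cite{gichev}. We are given only one chain, in a function space that may be infinite-dimensional. We reduce this problem to the rank rigidity theorem of Olmos~\cite{olmos}.

\subsubsection{All proper chains}
\begin{theorem}\label{thm:compact}
A chain that does not split is proper if and only if one of the following holds, with $G$-invariant functions $c_j$.
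\begin{enumerate}
\item All levels pose the same problem: $a_j=c_j+w_j\psi$ for one function $\psi$ and constants $w_j\ge0$.
\item There is a simple Lie algebra as in (F3), with symmetric part $V$, on which $G$ acts through a subgroup of $\mathcal{U}$, and
\[
a_j(x)=c_j(x)-\tr\big(T(x)b_j\big).
\]
Here $T:\Omega\to V$ is equivariant and its values span $V$, the $b_j$ lie in one chamber $\fa_+$, and $G$ and $\mathcal{U}$ have the same orbit through $(b_0,\ldots,b_r)$.
\end{enumerate}
In the second case, diagonalizing $\EN[T(x_n)]$ solves all levels.
\end{theorem}
\begin{corollary}\label{cor:linear}
Let $SO(D)$ act on $\Omega$, where $D\neq4$, and let $1\le k<l<D$. For linear subspaces $U\subset\R^D$ of dimension $k$ or $l$, let $\ell(x,U)$ be rotation invariant and continuous in $U$. Assume that in each dimension it depends on $U$ for some $x$. If every data set has optimal subspaces $U_k\subset U_l$, then
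\[
\ell(x,U)=c_{\dim U}(x)-w_{\dim U}\tr\big(\Pi_UT(x)\big),
\]
where $\Pi_U$ projects onto $U$, $T(x)$ is a symmetric matrix, and $w_k,w_l>0$.
\end{corollary}
The observations may be vectors, subspaces, or rank-deficient covariance matrices. In each case, nestedness between just two dimensions forces ordinary PCA of a matrix statistic.

\begin{remark}
We do not classify nonsmooth losses on noncompact spaces, losses without invariance, or noncompact manifolds that are not symmetric. Our results concern optimality, and we make no claim about empirical performance.
\end{remark}

\section*{Appendix}
\setcounter{subsubsection}{0}

\subsubsection{\Cref{cl:peirce}}
Write $L=L(e,e)$ and $Qy=L(e,y)e$. Apply \eqref{eq:jordan} to $e$, with $(U,V,X,Y)$ equal to $(y,e,e,e)$, $(e,y,e,e)$, and $(e,e,e,y)$. This gives $Q^2=2L^2-\lambda L$, $2LQ-QL=\lambda Q$, and $LQ+QL=2\lambda Q$. The last two give $LQ=\lambda Q$. Hence $(L-\lambda)(2L-\lambda)L=0$.

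\subsubsection{\Cref{prop:sine}}
Put $H_i=[e_i,e_i^\top]$. By (F2), we have $[\hat e_i,h]=-\check e_i$, $[\hat e_i,H_i]=-2\check e_i$, and $[\hat e_i,\check e_i]=-2\epsilon H_i$. For $j\ne i$, the matrix $\hat e_i$ commutes with $\hat e_j$, $\check e_j$, and $H_j$. So both sides of \eqref{eq:exp} solve $\partial x/\partial t_i=[\hat e_i,x]$ with $x=h$ at $t=0$. Finally, $\tr(b\check e_i)=0$ and $\tr(b[e_i,e_j^\top])=\langle A_be_i,e_j\rangle$, which gives the remaining statements.

\subsubsection{\Cref{prop:subspace}}
We may take $y=b$. The roots occurring in $\fl_1$ are positive, so $A_b\succeq0$. The centralizer of $b$ in $\fg$ is stable under $s_h$, and it contains $\hat Z$ exactly when $A_bZ=0$. The orbit of $h$ under the corresponding connected group is therefore the totally geodesic submanifold $\exp_h(\ker A_b)$, and $\ell_b$ vanishes on it.

Conversely, let $\ell_b(\exp_hZ)=0$. By \eqref{eq:sine}, each $i$ has $\sn t_i=0$ or $A_be_i=0$. By \eqref{eq:exp}, deleting the terms with $\sn t_i=0$ does not change $\exp_hZ$. So $S_b$ equals this orbit. It is closed and hence embedded. The last statement follows because the centralizer is transitive on $S_b$.

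For the bound, move a nearest point of $S_b$ to $h$. Then $x=\exp_hZ$ with $Z\perp\ker A_b$ and $\|Z\|=d(x,S_b)$. If $\epsilon=1$, \Cref{prop:sine} gives $\ell_b(x)\ge\langle A_bZ,Z\rangle\ge c\|Z\|^2$. If $\epsilon=-1$, it gives $\ell_b(x)\ge\frac12\langle A_bZ,Z\rangle$ for small $Z$, and compactness handles the other points.

\subsubsection{\Cref{prop:levels}}
The kernel of $A_{\omega_j}$ is the sum of the root spaces in $\fl_1$ whose roots do not involve $\alpha_j$. The support of a root is connected, and the diagram is a tree. So a root that involves $\alpha_0$ and $\alpha_{j+1}$ involves $\alpha_j$, and the kernels increase along the path. The roots $\alpha_0+\cdots+\alpha_j$ make all inclusions strict.

We next show that $S_y$ determines $y$, so that the loss is well defined. This is clear for $j=0$. For $j\geq1$, suppose $S_y=S_{y'}$. By \Cref{prop:subspace}, we may take $y=\omega_j$ and $y'\in G_h\cdot y$. Let $\mathfrak{n}\subseteq\fl_0$ be the subalgebra that preserves $\ker A_y=\ker A_{y'}$. It contains the eigenspaces of $\ad y$ in $\fl_0$ with eigenvalues at most $0$. Their sum is a maximal parabolic, hence maximal, subalgebra. The kernel is nonzero and proper, so $\mathfrak{n}\ne\fl_0$ by (F1). Thus $\mathfrak{n}$ is this sum, and $\mathfrak{n}\cap\mathfrak{n}^\top$ is the centralizer of $y$ in $\fl_0$.

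The same holds for $y'$. So $y'$ commutes with $\fa$ and with the root spaces of $\alpha_i$ for $i\ne0,j$, which gives $y'\in\mathrm{span}\{h,y\}$. The common kernel makes $y'$ a multiple of $y$. Positivity and equality of norms give $y'=y$.

Invariance holds because $s_h$ preserves the trace form, normalizes $G$, and fixes $\omega_j$. Nondegeneracy is \Cref{prop:subspace}, and the level is a single orbit.

\subsubsection{\Cref{prop:spd}}
Expanding \eqref{eq:spdloss} gives
\begin{equation}\label{eq:expand}
\ell=\tr(U^\top xU)+\tr(W^\top x^{-1}W)-2(D-K).
\end{equation}
The congruence $x\mapsto V^\top xV$ replaces $(U,W)$ by $(V^{-1}U,V^\top W)$, and inversion exchanges $U$ and $W$. Both are isometries and preserve \eqref{eq:expand}. This gives invariance, since $s_px=px^{-1}p$.

Take $V=[V_1,U]$, where the columns of $V_1$ are a basis of $\ker W^\top$. Then $S$ becomes $\{\diag(z,I)\}$, a totally geodesic copy of $\mathbb{P}^K$. In particular, the family is a single orbit. The range of $U$ is the common kernel of the differences of points of $S$, and $U^\top xU=I$ on $S$. So $S$ determines $(U,W)$ up to a common orthogonal factor, and the loss is well defined.

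A further congruence moves the point of $S$ nearest to $x$ to $I$. Then $x=e^Z$, where the leading $K\times K$ block of $Z$ vanishes and $\|Z\|_F=d(x,S)$. With $\Pi=\diag(0,I)$, we have $\ell=\tr(\Pi(2\cosh Z-2I))$. This is at least $\tr(\Pi Z^2)\ge\frac12\|Z\|_F^2$. It is at most $2\cosh\|Z\|_F-2$, since $\tr Z^{2i}\le\|Z\|_F^{2i}$ for $i\geq1$.

\subsubsection{\Cref{thm:jordan}}
Up to a constant, the cost of $y$ is $\epsilon\tr(my)$. For $\epsilon=-1$, the theorem is therefore (F3). Let $\epsilon=1$ and $\phi(p)=\tr(mp)$ for $p\in\M$. By \Cref{prop:subspace}, $\phi$ has compact sublevel sets.

We claim that every critical point of $\phi$ is its unique minimizer. Move the point to $h$. By \eqref{eq:exp}, $m=m_0+\check W$ with $m_0\in\fe$, and \Cref{cl:peirce} gives $A_{m_0}\succeq I$. We have $d\phi_h(Z)=-\tr(m\check Z)=2\langle W,Z\rangle$. So $h$ is critical exactly when $m\in\fe$. In that case, \eqref{eq:sine} gives $\phi(\exp_hZ)-\phi(h)\ge\|\sn Z\|^2$, which proves the claim.

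Fix $b\in\fa_+$. By \Cref{prop:subspace}, a minimizing sequence can be written as $g_i\cdot b$ with $g_i\cdot h$ bounded. Since $G_h$ is compact, a minimizer $y$ exists. Let $p$ minimize $\phi$ on $S_y$, and move the data so that $(p,y)=(h,b)$. Then $d\phi_h$ vanishes on $\ker A_b$. Optimality of $y$ and the identity
\[
[\hat Z,b]=[\widehat{A_bZ},h]
\]
show that $d\phi_h$ also vanishes on the range of $A_b$. Hence $p$ is the centroid.

Now move the centroid to $h$, which is equivalent to $m\in\fe$. We have shown that all minimizers lie in $G_h\cdot b$. Apply (F3) to $-m$ in the algebra $\fl_0$, whose simple roots are the $\alpha_j$ with $j\ge1$. This gives the ordered solution and its optimality. Properness follows from \Cref{prop:levels}.

\subsubsection{\Cref{thm:spd} and \Cref{cor:ls}}
We have $V^\top CV=V^{-1}C'V^{-\top}=\Lambda$, so after a congruence we may assume $C=C'=\Lambda$. Put $E=(U+W)/2$ and $F=(U-W)/2$. By \eqref{eq:expand}, the cost is
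\[
2\tr(E^\top\Lambda E)+2\tr(F^\top\Lambda F)-2(D-K).
\]
Since $E^\top E=I+F^\top F\succeq I$, the matrix $EE^\top$ dominates an orthogonal projector of rank $D-K$. Ky Fan's inequality gives $\tr(E^\top\Lambda E)\ge\sum_{k>K}\lambda_k$. The resulting bound on the cost is attained at $U=W=[0,I]^\top$. The corollary follows from optimality and the two bounds in \Cref{prop:spd}.

\subsubsection{\Cref{thm:classification}}
For a subspace $S\ni o$ in any level, write $a_S=\ell(\cdot,S)$, and let $a=a_{\{o\}}$. These functions are even, and $\fk a=0$. In this proof, $\langle\cdot,\cdot\rangle$ is half the Hessian of $a$ at $o$. It is a $\fk$-invariant inner product on $\fp$, and $(XYa)(o)=2\langle X,Y\rangle$. In particular, $Z\mapsto Za$ is injective on $\fp$.

\begin{lemma}\label{lem:first}
For every such $S$, we have $\fp a_S\subseteq\fp a$.
\end{lemma}
\begin{proof}
Let $\nu$ be a finitely supported signed measure that annihilates $\fp a$. Since $\fp a$ is finite-dimensional, it suffices to show that $\nu$ annihilates $\fp a_S$. Both spaces consist of odd functions. After adding an $s_o$-symmetric measure, we may thus assume $\nu\ge0$.

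Let $\mu$ be the volume measure on a closed ball of $S$ centered at $o$. Choose finitely supported, symmetric, positive measures $\mu_i$ on this ball that converge weakly to $\mu$. Consider the data sets
\[
\rho_i=\mu_i+\nu/i+w_i\delta_o .
\]
The centroid cost of $\mu_i+\nu/i$ is smooth and nonnegative. Its derivative at $o$ in direction $Z$ is $(\mu_i+\nu/i)(Za)=0$. So its value at $p$ falls below its value at $o$ by at most a constant times $\min\{1,d(p,o)^2\}$. By nondegeneracy, we can choose $w_i$ so large that $o$ is the only centroid of $\rho_i$.

Properness now gives a minimizer $S_i\ni o$ in the level of $S$. Comparing it with $S$ gives $\mu_i(a_{S_i})\le\nu(a_S)/i\to0$. By closedness, a subsequence of $a_{S_i}$ converges to some $a_{S'}$, and $\mu(a_{S'})=0$. Thus $S'$ contains the ball. Since $\dim S'=\dim S$, we get $S'=S$.

Finally, compare $S_i$ with $e^{tZ}S_i$. This gives $\rho_i(Za_{S_i})=0$. The function $Za_{S_i}$ is odd, so $\nu(Za_{S_i})=0$. Passing to the limit proves the lemma.
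\end{proof}

Let $\mathcal{E}$ be the space of smooth even functions $f$ with $\fp f\subseteq\fp a$. For $f\in\mathcal{E}$, define $A_f$ by $Zf=(A_fZ)a$. Evaluating $XZf$ at $o$ shows that $2\langle X,A_fZ\rangle$ is the Hessian of $f$, so $A_f$ is self-adjoint. For $\xi\in\fk$, we have
\[
Z\xi f=\xi Zf-[\xi,Z]f=\big([\xi,A_fZ]-A_f[\xi,Z]\big)a .
\]
Hence $\xi f\in\mathcal{E}$ and $A_{\xi f}=[\ad\xi,A_f]$. In particular,
\begin{equation}\label{eq:star}
X(A_fY)a-Y(A_fX)a=[X,Y]f\in\mathcal{E}
\end{equation}
for all $X,Y\in\fp$.

Let $A$ be the operator of $a_S$ for one essential $S\ni o$. By nondegeneracy, $\ker A=T_oS$. We will use essentiality in the following form.
\begin{enumerate}
\item[(E)] If a subspace $W\subseteq\fp$ is invariant under $\fk$ and $A$, and $A$ commutes with $\fk$ on $W$, then $W=0$.
\end{enumerate}
Indeed, $W\cap\ker A$ is an invariant subspace of $T_oS$, and $(AW)^\perp$ is an invariant subspace containing $T_oS$. So $W\cap\ker A=0$ and $AW=0$.

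\begin{lemma}\label{lem:third}
For all $X,Y,Z\in\fp$, we have $XYZa\in\fp a$.
\end{lemma}
\begin{proof}
Let $\sigma(X,Y,Z)$ be the class of $XYZa$ modulo $\fp a$. It is symmetric in all three arguments, because
\begin{equation}\label{eq:commute}
YZa=ZYa,\qquad XYZa-YXZa=[[X,Y],Z]a .
\end{equation}
Applying $Z$ to \eqref{eq:star} shows that any $A_f$ can be moved from one argument of $\sigma$ to another. For two such operators $B$ and $B'$,
\[
\sigma(BB'X,Y,Z)=\sigma(X,BY,B'Z)=\sigma(B'BX,Y,Z).
\]
So $[B,B']$ maps into $\fr=\{X:\sigma(X,\cdot,\cdot)=0\}$. The space $\fr$ is invariant under $\fk$ and every $A_f$, and hence so is $\fr^\perp$. It follows that the operators $A_f$ commute on $\fr^\perp$. In particular, $[[\ad\xi,A],A]=0$ there for all $\xi\in\fk$. Since $A$ is diagonalizable, $[\ad\xi,A]=0$ on $\fr^\perp$. By (E), $\fr^\perp=0$, so $\sigma=0$.
\end{proof}

\Cref{lem:third} says that $YZa\in\mathcal{E}$. We can therefore define the following operators on $\fp$:
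\[
P(Y,Z)=A_{YZa},\quad R(X,Y)=\ad[X,Y],\quad L=\tfrac14(P+R).
\]
The map $P$ is symmetric and has self-adjoint values. The map $R$ is antisymmetric and has skew-adjoint values. Hence $L(X,Y)^*=L(Y,X)$.

\begin{lemma}\label{lem:jts}
The product $L$ makes $\fp$ a Jordan triple system, and every $B=A_f$ satisfies \eqref{eq:jordan}.
\end{lemma}
\begin{proof}
By \eqref{eq:commute}, $R(X,Y)Z=P(Y,Z)X-P(X,Z)Y$. So
\begin{equation}\label{eq:LP}
4L(X,Y)Z=P(X,Y)Z+P(Y,Z)X-P(X,Z)Y,
\end{equation}
which is symmetric in $X,Z$. For $B=A_f$, put
\[
\Delta(X,Y)=[B,L(X,Y)]-L(BX,Y)+L(X,BY).
\]
Passing to operators in \eqref{eq:star} gives $[R(X,Y),B]=P(X,BY)-P(BX,Y)$. This says that the self-adjoint part of $\Delta(X,Y)$ vanishes. So $\langle\Delta(X,Y)Z,W\rangle$ is antisymmetric in $Z,W$. By \eqref{eq:LP}, it is also symmetric in $X,Z$. Applying these two swaps alternately, three times each, restores the arguments and changes the sign. Thus $\Delta=0$.

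Equation \eqref{eq:jordan} now holds for $B=P(U,V)$. It holds for $B=R(U,V)$ because $L$ is $\fk$-equivariant. By linearity, it holds for $B=L(U,V)$.
\end{proof}

\begin{lemma}\label{lem:split}
The space $\fp$ is an orthogonal sum of ideals $\fp_i$, each preserved by every $A_f$. On $\fp_i$, the product $\epsilon_iL$ is simple and positive for a sign $\epsilon_i$, and $\langle\cdot,\cdot\rangle$ is a multiple of its trace form.
\end{lemma}
\begin{proof}
The common kernel of the operators $L(X,Y)$ is killed by $\fk=[\fp,\fp]$, and it is preserved by $A$ because of \eqref{eq:jordan}. By (E), it is zero. These operators are closed under adjoints, so they split $\fp$ into orthogonal irreducible subspaces $\fp_i$.

A product $L(X,Y)Z$ lies in $\fp_i$ whenever $X$ or $Z$ does. So it vanishes if $X$ and $Z$ lie in different summands. If $X,Z\in\fp_i$ and $Y\in\fp_j$ with $j\ne i$, then $\langle L(X,Y)Z,W\rangle=\langle Z,L(Y,X)W\rangle=0$ for all $W$. Thus all mixed products vanish. Each $\fp_i$ is therefore a simple ideal, spanned by its own products. By \eqref{eq:jordan}, $A_f$ maps these products into $\fp_i$.

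We now work in one $\fp_i$. Write $\tr L(X,Y)=\langle\Gamma X,Y\rangle$ with $\Gamma$ self-adjoint. Taking traces in \eqref{eq:jordan} shows that $\Gamma$ commutes with every $L(U,V)$. So $\Gamma=\gamma I$. It remains to show $\gamma\ne0$, since we can then take $\epsilon_i$ to be its sign.

Suppose $\gamma=0$, and let $q(Z)=\langle L(Z,Z)Z,Z\rangle$. The symmetries of $L$ give $\nabla q=4L(Z,Z)Z$. A critical point $e$ of $q$ on the unit sphere thus has $L(e,e)e=q(e)e$. The operator $L(e,e)$ is self-adjoint with trace zero, so \Cref{cl:peirce} forces $L(e,e)=0$ and $q(e)=0$. Hence the maximum and minimum of $q$ vanish, and every unit vector is critical. So $P=0$ on $\fp_i$, and \eqref{eq:LP} gives $L=0$ there. This puts $\fp_i$ in the common kernel, a contradiction.
\end{proof}

By (F1), each $(\fp_i,\epsilon_iL)$ and its sign $\epsilon_i$ define a Jordan space $\M_i$, and each $A_f$ restricts on $\fp_i$ to some $A_b$ with $b\in\fe$. The argument for $\Gamma$ also applies to the inner product $\tr XY^\top$, which is therefore proportional to $\langle\cdot,\cdot\rangle$ on $\fp_i$. If $\fl$ had rank one, then $\fe=\R h$ and $A$ would be scalar on $\fp_i$, contradicting (E).

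We next compute the losses. Let $f\in\mathcal{E}$ with $f(o)=0$. Decompose $Z=\sum_kt_ke_k$ by (F2) in each summand, and let $\sn$ and $\epsilon$ refer to the summand of $e_k$. Define $u(t)\in\fp$ by $\langle u(t),Y\rangle=-(Ya)(e^{tZ}o)$. Then $u(0)=0$, $u'(0)=2Z$, and $\langle u'',Y\rangle=\langle u,P(Z,Y)Z\rangle$. Equivalently,
\[
u''=2L(Z,u)Z+2L(Z,Z)u .
\]
On the span of the $e_k$, this reads $u_k''=4\epsilon t_k^2u_k$. So the unique solution is $u(t)=\sum_k\sn(2tt_k)e_k$. Moreover, $\frac{d}{dt}f(e^{tZ}o)=\langle u(t),A_fZ\rangle$. The cross terms vanish by \Cref{prop:sine}, and integration gives
\begin{equation}\label{eq:final}
f(\exp_oZ)=\langle A_f\sn Z,\sn Z\rangle .
\end{equation}
For $f=a_S$, we have $A_f\succeq0$. Any $b\in\fe$ with $A_b\succeq0$ is $G_h$-conjugate into $\fa_+$: (F3) for $\fl_0$ makes $\alpha_j(b)\ge0$ for $j\geq1$, and positivity gives $\alpha_0(b)\geq0$. By \eqref{eq:sine}, the right side of \eqref{eq:final} is thus a sum of losses $\ell_{y_i}$ on $\M'=\prod_i\M_i$, evaluated at $\exp_hZ$. The proportionality constants are absorbed into the $y_i$.

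It remains to identify $\M$ with $\M'$. In $\M'$, direct computation gives $[[\hat X,\hat Y],\hat Z]=\hat W$ with $W=2(L(X,Y)-L(Y,X))Z=R(X,Y)Z$. So $\M$ and $\M'$ have a common universal cover, with affine covering maps $\pi$ and $\pi'$, and \eqref{eq:final} is an identity on this cover. For $f=a$, comparing zero sets gives $\pi^{-1}(o)=\pi'^{-1}(h)$. Transvections of the cover are transitive and descend to both spaces, so $\pi$ and $\pi'$ have the same fibers. This gives the affine diffeomorphism. Invariance extends the loss formula to subspaces that miss $o$. Taking zero sets gives the formula for $S$.

\subsubsection{\Cref{thm:compact}}
Sufficiency is immediate from (F3). For necessity, we use three published results, all stated in~\cite[Sec.~2]{riano}. An \emph{s-representation} is the action of $\mathcal{U}$ on the symmetric part of a semisimple algebra as in (F3). A Euclidean submanifold is \emph{full} if it lies in no affine hyperplane.
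\begin{itemize}
\item A full homogeneous submanifold of dimension at least two, which is not an extrinsic product and has two independent parallel normal fields, is an orbit of an s-representation~\cite{olmos}.
\item The normal holonomy group of a full orbit $\mathcal{U}\cdot b$ is the stabilizer $\mathcal{U}_b$ acting on the normal space~\cite{heintze}.
\item Let a compact connected orthogonal group be irreducible and not transitive on the unit sphere. If a nonzero algebraic curvature tensor takes values in its Lie algebra, then these values span that algebra~\cite{simons}.
\end{itemize}

Subtract $G$-averages so that each $a_j$ has mean zero on every orbit. For a finite set $\Theta$ of nontrivial real irreducible representations, let $f^\Theta=\int_G\chi_\Theta(u)\,uf\,du$ be the isotypic projection. Put $b_j=a_j^\Theta$ and $b=\sum_jb_j$. The translates of the $b_j$ span a finite-dimensional space $V=V_\Theta$ with no fixed vectors. Give $V$ an invariant inner product, and define $T(x)\in V$ by $f(x)=-\langle T(x),f\rangle$ for $f\in V$. The map $T$ is equivariant, and its values span $V$. Let $H_\Theta$ be the common stabilizer of the $b_j$.

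\begin{lemma}\label{lem:parallel}
The stabilizer of $b$ is $H_\Theta$, and $b_j$ maximizes $\langle b,\cdot\rangle$ on $Gb_j$. The orbit $Gb$ is full, and $gb\mapsto gb_j$ is a parallel normal field on it.
\end{lemma}
\begin{proof}
Write any $v\in V$ as $\sum_it_iT(x_i)$. For large $c$, the measure $\sum_i\int_G(c+t_i\chi_\Theta(u))\delta_{u^{-1}x_i}\,du$ is positive. It assigns the cost $-\langle v,gb_j\rangle$ to $ga_j$. Riemann sums approximate these costs uniformly in $g$. So, by properness and compactness, one $g$ maximizes all $\langle v,gb_j\rangle$. Comparing support functions gives
\begin{equation}\label{eq:minkowski}
\sum_j\mathrm{conv}(Gb_j)=\mathrm{conv}(Gb).
\end{equation}

Let $N\ni b$ be the normal space of $Gb$ at $b$. For $v\in N$ near $b$, the point $b$ is the unique nearest point of $Gb$. It is therefore the unique maximizer of $\langle v,\cdot\rangle$ there. So the common maximizer $g$ fixes $b$, and by \eqref{eq:minkowski}, $gb_j$ is the unique maximizer on $Gb_j$. For $v=b$, uniqueness shows that the stabilizer of $b$ fixes $gb_j$. This stabilizer contains $g^{-1}$, so $gb_j=b_j$, and it equals $H_\Theta$.

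Consequently, $b_j$ is the maximizer for all $v\in N$ near $b$. This gives $\fg b_j\perp N$, that is, $\fg b_j\subseteq\fg b$. Also, $\langle b_j,Zb\rangle=-\langle Zb_j,b\rangle=0$ for $Z\in\fg$. So the field is normal and has tangential derivative. Finally, the span of $Gb$ contains $\fg b_j$. It contains $b_j$ because $V$ has no fixed vectors. Since $Gb$ has barycenter $0$, it is full.
\end{proof}

Let $\Theta_1\subseteq\Theta_2\subseteq\cdots$ exhaust the nontrivial representations. A decreasing sequence of closed subgroups stabilizes, so we may assume $H_{\Theta_i}=H$ for all $i$.

\begin{lemma}\label{lem:irreducible}
For $\Theta=\Theta_i$ with $i$ large, $Gb$ is not an extrinsic product.
\end{lemma}
\begin{proof}
Suppose $Gb=M'\times M''$ in an orthogonal sum $V'\oplus V''$. Each factor lies on a sphere about $0$, so $x'$ is normal to $Gb$ at $x'+x''$. This gives $\langle Zx'',x'\rangle=0$ for $Z\in\fg$. By fullness, $V'$ and $V''$ are invariant. If $B:V'\to V''$ is equivariant, then $\langle Bx',x''\rangle$ is constant on $Gb$ with mean zero, so $B=0$. Hence $V'=V_{\Theta'}$ and $V''=V_{\Theta''}$ for a partition $\Theta=\Theta'\sqcup\Theta''$. By \Cref{lem:parallel},
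\[
G/H\to G/H_{\Theta'}\times G/H_{\Theta''}
\]
is bijective. This map remains injective when $\Theta'$ and $\Theta''$ are intersected with $\Theta_1$. So that operation does not change the two stabilizers, and only finitely many pairs of stabilizers can occur.

Suppose one pair $(H',H'')$ occurs for infinitely many $i$. Let $a_j'$ and $a_j''$ be the averages of $a_j$ over $H'$ and $H''$. Since $H'$ is transitive on $G/H''$, averaging over $H'$ annihilates $a_j^{\Theta''}$. Thus $(a_j')^\Theta=a_j^{\Theta'}$ for these $i$, and likewise $(a_j'')^\Theta=a_j^{\Theta''}$. The Peter--Weyl theorem gives $a_j=a_j'+a_j''$, and shows that the stabilizer of $a_j$ fixes both terms. Since $G$ is transitive on $G/H'\times G/H''$, the chain splits, a contradiction.
\end{proof}

Suppose that $b_j=w_jb$ for all $j$ and every $\Theta_i$. If $b$ is always zero, then all $a_j$ vanish. Otherwise, the $w_j$ do not depend on $i$ once $b\ne0$, and they are nonnegative by \Cref{lem:parallel}. This is the first case of the theorem.

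Otherwise, for large $i$, the orbit has two independent parallel normal fields. It is not a curve. If it were, $\fg$ would act on $V$ through multiples of one invertible operator, and $\fg b_j\subseteq\fg b$ would give $b_j\in\R b$. By \Cref{lem:irreducible} and~\cite{olmos}, $Gb=\mathcal{U}\cdot b$ for an s-representation on $V$. It is irreducible because the orbit is full and not a product. So its Lie algebra is simple, and the inner product is a multiple of the trace form.

The image of $\mathcal{U}$ acts effectively and isometrically on an orbit of dimension $d=\dim G/H$, so it has dimension at most $d(d+1)/2$. By the root space decomposition, $\dim V$ is at most twice this number. The spaces $V_{\Theta_i}$ therefore stabilize, and $a_j=b_j$ for large $i$. After rescaling $T$, this is the stated formula.

The closed group generated by $G$ and $\mathcal{U}$ in $SO(V)$ preserves an orbit of codimension at least two. By~\cite{simons}, applied to the tensor $[[X,Y],Z]$, it equals the image of $\mathcal{U}$. By~\cite{heintze}, $\mathcal{U}_b$ fixes each $b_j$. Since $Gb=\mathcal{U}\cdot b$, the two groups have the same orbit through $(b_0,\ldots,b_r)$.

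Finally, choose $\fa_+\ni b$. The normal vector $b_j$ commutes with $b$. By (F3) for the centralizer of $b$, it is $\mathcal{U}_b$-conjugate into $\fa$, so $b_j\in\fa$. Let $\alpha$ be a root. If $\alpha(b)=0$, its reflection fixes $b$ and hence $b_j$, so $\alpha(b_j)=0$. In general, comparing $b_j$ with its reflection in \Cref{lem:parallel} gives $\alpha(b)\alpha(b_j)\ge0$. Thus $b_j\in\fa_+$.

\subsubsection{\Cref{cor:list}}
By \Cref{thm:jordan,thm:classification}, such a cost exists exactly when $\M$ is, up to scale, a Jordan space with $\fl$ of rank at least two. The rank-one algebras in \Cref{tab:jordan} give only real hyperbolic spaces, and $\mathbb{H}^D$ also arises from $\mathfrak{sl}(D+1,\R)$. It remains to compare the table with Cartan's list~\cite{helgason}. The only classical families missing from the table are those of unit determinant. For $D=2$, they are $\mathbb{H}^2$, $\mathbb{H}^3$, and $\mathbb{H}^5$. For $D=4$, they are the spaces of $SO(3,3)$, $SO(6,\mathbb{C})$, and $SU^*(8)$. No other member appears. Of the seventeen exceptional spaces, only the three named ones appear.

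\subsubsection{\Cref{cor:unique}}
The space $\mathbb{P}^D$ is the product of a line and an irreducible space. A line arises only from an algebra of rank one. So $s=1$ in \Cref{thm:classification}, and \Cref{tab:jordan} gives $\fl\cong\mathfrak{sp}(D,\R)$; note that $\mathfrak{so}(2,3)\cong\mathfrak{sp}(2,\R)$. For $S\ni I$, the loss \eqref{eq:loss} reads $\tr(B(x+x^{-1}-2I))$ with $B\succeq0$. Its zero set consists of the matrices that fix the range of $B$ pointwise. Rotations that preserve this range are transvections that preserve $S$, so they preserve $B$. Hence $B$ is a multiple of a projector, which gives \eqref{eq:spdloss}.

\subsubsection{\Cref{cor:linear}}
Put $a_j=\ell(\cdot,\R^j)$ for $j\in\{k,l\}$. This chain is proper because $SO(D)$ is transitive on flags. As $D\ne4$, the algebra $\mathfrak{h}_j=\mathfrak{so}(j)\oplus\mathfrak{so}(D-j)$ is maximal in $\mathfrak{so}(D)$. It is therefore the stabilizer algebra of $a_j$, and of any noninvariant part of $a_j$ in a splitting. Since $\mathfrak{h}_k+\mathfrak{h}_l\ne\mathfrak{so}(D)$, two such parts cannot be moved independently, so the chain does not split. Since $\mathfrak{h}_k\ne\mathfrak{h}_l$, we are in the second case of \Cref{thm:compact}.

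The values of $T$ span $V$, so $a_j$ and $b_j$ have the same stabilizer. The orbit of $b_k$ is thus locally isometric to a scaled Grassmannian, whose Killing fields form $\mathfrak{so}(D)$. The image of $\mathcal{U}$ acts effectively on this orbit, so it equals the image of $SO(D)$. Hence $V$ is an irreducible s-representation of $\mathfrak{so}(D)$. By Cartan's list, it is the vector, adjoint, or traceless symmetric representation, a spin representation, or a triality image of one of these for $D=8$.

Choose $j\in\{k,l\}$ with $j\ne D/2$. The vector $b_j$ is fixed by $S(O(j)\times O(D-j))$. By the Cartan--Helgason theorem~\cite{helgason2}, all entries of the highest weight of $V$ are even. Only the traceless symmetric matrices, with weight $(2,0,\ldots,0)$, qualify. So, for both $j=k$ and $j=l$, $b_j$ is a nonzero multiple of $\Pi_{\R^j}-\frac jDI$. The two multiples have the same sign because $b_k$ and $b_l$ share a chamber. Replacing $T$ by $-T$ if necessary completes the proof.

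\end{document}
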